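\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RT}{\mathbb{R}^{(T)}_+}
\newcommand{\ci}{\langle}
\newcommand{\cd}{\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A trichotomy for strong Lagrange duality in DC optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
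\maketitle

\begin{abstract}
We determine all the continuous DC objectives and all the bounded feasible sets, in any normed space, for which a convex system satisfying Slater's condition can give a zero Lagrange duality gap that survives affine changes of variable and linear perturbations in the objective. There are exactly three cases: the objective is convex; it is concave with doubling second differences; or it is quadratic and the curvature of the feasible set satisfies a reverse H\"older inequality. In each case one explicit constraint gives strong duality. Along the way we extend the S-lemma from convex quadratic constraints to convex polynomial ones, with a constant depending only on the degree. We also show that a convex body with $C^\infty$ boundary admits an S-lemma if and only if it is of finite type, and that the unit ball of $L^p$ does if and only if $2\leq p<\infty$.
\end{abstract}

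\textbf{Keywords:} DC problem, Lagrange duality, strong duality, Slater condition, S-lemma, doubling condition, reverse H\"older inequality

\medskip
\textbf{MSC Subject Classification.} 90C26, 90C46, 49N15, 52A20, 26B25.

\section{Introduction}
\label{sec:Intro}

A DC problem consists in minimizing a difference $f-g$ of convex functions, here subject to convex constraints. Since $g$ is a supremum of affine functions, the problem splits into a family of convex problems, one for each linearization of $g$. This is the basis of Toland's duality \cite{T1978} and of its constrained versions \cite{MLV1999,DNV2010}. Under a constraint qualification, each problem of the family has a Lagrange multiplier. Strong Lagrange duality for the DC problem is much more demanding, because a single multiplier must certify the optimal value against all the linearizations at once.

Fajardo and Vidal have studied this question by means of the $c$-conjugation scheme for evenly convex functions \cite{FV2024,FV2025}. In \cite{FV2025} they introduce a dual problem built on the infimal convolution, and they propose a regularity condition for strong duality which asks essentially nothing of $g$ beyond even convexity. As we show in Example \ref{ex:counter}, that condition is not sufficient. The question behind it remains: for which DC objectives can a condition on the constraints guarantee Lagrange duality?

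Two kinds of results are available. The first kind characterizes strong duality for a given nonconvex problem through sets built jointly from the objective and the constraints; see \cite{FLLY2013,FBM2013,FV2024}, and \cite{PKFY2026} for augmented Lagrangians. These criteria do not tell which classes of data satisfy them. The second kind consists of theorems on particular classes, above all Yakubovich's S-lemma \cite{Y1971} for a quadratic objective and one quadratic constraint. We refer to \cite{PT2007} for a survey and to \cite{TT2013,JL2014,HHNTT2026} for several quadratic or linear constraints, where assumptions linking the objective to the constraints are needed. A variant for non-Euclidean norms, which replaces the quadratic forms themselves by non-polynomial ones, is given in \cite{PDB2022}.

Slater's theorem and the S-lemma have a feature in common. They make separate assumptions on the objective and on the constraints, and the assumption on the objective is unaffected by an affine change of variable or by a linear term. The purpose of this paper is to find every situation in which a duality theorem of this type is possible, for a continuous objective and a bounded feasible set. We allow arbitrarily many nonsmooth convex constraints satisfying a uniform Slater condition. The answer, given in Theorem \ref{thm:main}, consists of three cases.
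\begin{itemize}
\item[(a)] The objective is convex, and the feasible set is arbitrary.
\item[(b)] The objective is concave, its second differences satisfy a doubling inequality, and the feasible set is arbitrary.
\item[(c)] The objective is quadratic, and the second derivative of the squared gauge of the feasible set satisfies a reverse H\"older inequality along lines.
\end{itemize}
In particular, an objective which is neither convex nor concave must be quadratic, whatever further qualification is imposed on the constraints. In the positive direction, cases (b) and (c) provide strong duality theorems which, to our knowledge, are new. They cover the maximization of any convex polynomial over any convex body, and the minimization of any quadratic over any smooth convex body of finite type.

The paper has the following structure. Section \ref{sec:Pre} introduces the two curvature conditions. Section \ref{sec:Dual} presents the dual problems and the stability property under study. Section \ref{sec:Nec} derives the necessary conditions. In Section \ref{sec:SD} we prove that they are sufficient, and we obtain the characterization and its consequences. Section \ref{sec:Con} contains the conclusions.

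\section{Preliminaries}
\label{sec:Pre}

Let $X\neq\{0\}$ be a real normed space with dual $X^*$. Affine maps and affine functions are understood to be continuous, and an \emph{affine automorphism} is an affine bijection of $X$ with continuous inverse. A \emph{line restriction} of $\varphi:X\to\R$ is any function $t\mapsto\varphi(x+ty)$ with $x,y\in X$, $y\neq0$. A continuous function is \emph{quadratic} if its line restrictions are polynomials of degree at most two. We write
\[
\Delta\varphi(x,y):=\varphi(x+y)+\varphi(x-y)-2\varphi(x).
\]
If $\varphi$ is convex, then $\Delta\varphi(x,ty)$ is nonnegative and nondecreasing in $t\geq0$.

A \emph{convex body} is a closed bounded convex set $A$ with nonempty interior. If $0\in\inte A$, its gauge $\gamma(x):=\inf\{t>0:x\in tA\}$ is continuous and sublinear, and there is $\kappa\in\,]0,1]$ such that
\begin{equation}\label{eq:kappa}
\gamma(-x)\geq\kappa\gamma(x)\quad\text{for all }x\in X.
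\end{equation}
Each $p\in\bd A$ has a \emph{supporting functional}, that is, some $p^*\in X^*$ with $p^*\leq\gamma$ and $\ci p,p^*\cd=1$. The indicator function $\delta_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

\begin{definition}
A convex function $g:X\to\R$ is \emph{doubling} with constant $K$ if
\[
\Delta g(x,2y)\leq K\,\Delta g(x,y)\quad\text{for all }x,y\in X.
\]
\end{definition}

\begin{definition}
A convex function $G:X\to\R$ satisfies the \emph{reverse H\"older condition} with constant $K\geq1$ if every line restriction $F$ of $G$ has a locally Lipschitz derivative and, for every compact interval $I$ of length $|I|>0$,
\begin{equation}\tag{RH}
\esssup_I F''\leq\frac{K}{|I|}\int_IF''.
\end{equation}
\end{definition}

Both notions come from analysis. The first is a form of Benoist's quasisymmetric convexity \cite{B2003}, and is closely related to the engulfing property of Monge--Amp\`ere theory \cite{FM2002}. The second says that the weights $F''$ belong uniformly to the class $RH_\infty$; see \cite{CN1995}. No result from these works will be needed.

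For $t_0<t_1<t_2$, we denote by $F[t_0,t_1,t_2]$ the second divided difference of $F$. If $F'$ is locally Lipschitz, integration by parts gives
\[
F[t_0,t_1,t_2]=\frac1{t_2-t_0}\int_{t_0}^{t_2}F''B,
\]
where $B$ is the tent function with $B(t_0)=B(t_2)=0$ and $B(t_1)=1$.

\begin{lemma}\label{lem:RH}
Let $G$ satisfy \textup{(RH)} with constant $K$. Then $G$ is doubling, and every line restriction $F$ satisfies
\[
F[s_0,s_1,s_2]\leq K^2F[t_0,t_1,t_2]\quad\text{whenever }[s_0,s_2]\subseteq[t_0,t_2].
\]
\end{lemma}

\begin{proof}
If $I\subseteq J$ are intervals with $|J\setminus I|\leq|J|/(2K)$, then (RH) gives $\int_{J\setminus I}F''\leq\frac12\int_JF''$, so $\int_JF''\leq2\int_IF''$. Iterating, we find $K'$, depending only on $K$, such that
\[
\Delta F(0,2)\leq2\int_{-2}^2F''\leq2K'\int_{-1/2}^{1/2}F''\leq4K'\Delta F(0,1).
\]
For the second assertion we may assume that $[t_0,t_2]=[0,1]$. Put $M=\esssup_{[0,1]}F''$, so that $F[s_0,s_1,s_2]\leq M/2$. The set $\{B\leq\beta\}$ has measure $\beta$ for $\beta\in[0,1]$. Hence
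\[
F[0,t_1,1]=\int_0^1\Big(\int_{\{B>\beta\}}F''\Big)d\beta\geq\int_0^{1/K}\Big(\frac MK-M\beta\Big)d\beta=\frac{M}{2K^2}.\qedhere
\]
\end{proof}

\begin{example}\label{ex:RH}
$i)$ A convex polynomial of degree at most $2k$ on $\R^n$ satisfies (RH) with $K=k^2$. This is a classical inequality of Luk\'acs. Indeed, $F''$ is a sum of squares of polynomials $P$ of degree less than $k$. Expanding $P$ in Legendre polynomials and using the Cauchy--Schwarz inequality, we see that $\max_IP^2$ is at most $\sum_{j<k}(2j+1)=k^2$ times the mean of $P^2$ on $I$.

$ii)$ For $2\leq p<\infty$, the function $\|\cdot\|_p^p$ on $L^p(\mu)$ satisfies (RH) with $K=2(p-1)$. Here $F''(t)=p(p-1)\int|x+ty|^{p-2}y^2\,d\mu$, and the maximum of $|t|^{p-2}$ on any interval is at most $2(p-1)$ times its mean.

$iii)$ On $\R$, the functions $|t|$ and $e^t$ are not doubling.\qed
\end{example}

\section{Dual problems}
\label{sec:Dual}

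We consider the problem
\begin{equation}\tag{$P$}
\inf_{x\in A}\varphi(x),
\end{equation}
where $\varphi=f-g$ with $f,g:X\to\R$ continuous and convex, and $A\neq\emptyset$ is the solution set of a system $\sigma=\{h_i(x)\leq0,\ i\in T\}$. The set $T$ is arbitrary, and the functions $h_i:X\to\R\cup\{+\infty\}$ are proper and convex. Let $\RT$ be the cone of nonnegative families $\lambda=(\lambda_i)_{i\in T}$ with finite support, and put $\lambda h:=\sum_{\lambda_i\neq0}\lambda_ih_i$. The Lagrange dual problem is
\begin{equation}\tag{$D_L$}
\sup_{\lambda\in\RT}\inf_{x\in X}\{\varphi(x)+\lambda h(x)\}.
\end{equation}
The optimal values always satisfy $v(D_L)\leq v(P)$. There is \emph{zero duality gap} if they are equal, and \emph{strong duality} if in addition the supremum is attained.

For a proper function $k$ with Fenchel conjugate $k^*$, the $c$-conjugate $k^c(x^*,y^*,\alpha)$ equals $k^*(x^*)$ if $\ci\cdot,y^*\cd<\alpha$ on $\dom k$, and $+\infty$ otherwise. With $\oplus$ denoting infimal convolution, the dual problem of \cite{FV2025} is
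\begin{equation}\tag{$\widetilde D_L$}
\sup_{\lambda\in\RT}\inf_{w\in\dom g^c}\{g^c(w)-(f^c\oplus(\lambda h)^c)(w)\}.
\end{equation}
In our setting the two duals coincide. Indeed, $\dom g^c$ consists of the points $(x^*,0,\alpha)$ with $x^*\in\dom g^*$ and $\alpha>0$. At such a point $f^c\oplus(\lambda h)^c$ takes the value $(f^*\oplus(\lambda h)^*)(x^*)$, which is $(f+\lambda h)^*(x^*)$ because $f$ is continuous \cite[Th.~2.8.7]{Z2002}. Toland's formula $\inf_X(k-g)=\inf_{\dom g^*}(g^*-k^*)$, with $k=f+\lambda h$, shows that the inner infima agree for every $\lambda$. Therefore all the results below hold for $(\widetilde D_L)$ as well.

The next example, which uses the terminology of \cite{FV2025}, shows that the condition in \cite[Th.~5.3]{FV2025} does not ensure strong duality. The last step of the proof given there interchanges the infimum in $w$ with the maximum in $\lambda$.

\begin{example}\label{ex:counter}
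Let $X=\R^2$, $f=0$, $g(x)=x_1^2-x_2$, $T=\R$ and $h_i=\delta_{H_i}$, where $H_i=\{x:2ix_1-x_2\leq i^2\}$. Then $A=\{x:x_2\geq x_1^2\}$ and $v(P)=0$. All the data are closed and convex, so the set $\mathcal B$ of \cite{FV2025} equals $A$. Condition (AC) holds for $f$ and $\delta_A$, because $\delta_A$ is the supremum of its affine minorants.

A nonzero functional which is bounded above on $A$ attains its maximum there, and it has the same maximum on some $H_i$. Consequently
\[
\bigcup_{\lambda\in\RT}\epi(\lambda h)^c=\epi\delta_A^c=\Big\{(x^*,y^*,\alpha,\beta):\sup_Ax^*\leq\beta,\ \sup_Ay^*<\alpha\Big\}.
\]
This set is e$'$-convex, and it does not change when $\epi f^c=\{(0,0)\}\times\,]0,+\infty[\,\times[0,+\infty[$ is added to it. Thus (ECC) and all the other hypotheses of that theorem hold. However, each $\lambda h$ vanishes at all the points $(s,C|s|)$, $s\in\R$, for some $C>0$. Hence $v(\widetilde D_L)=v(D_L)=-\infty$.\qed
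\end{example}

The equality $\bigcup_\lambda\epi(\lambda h)^c=\epi\delta_A^c$ requires each open half-space containing $A$ to contain some $\dom\lambda h$. It therefore excludes real-valued constraints when $A$ is bounded. We work instead with Slater's condition, and return to general extended-valued constraints in Corollary \ref{cor:any}.

\begin{definition}
The system $\sigma$ is a \emph{Slater system} for $A$ if its solution set $A$ is bounded and the function $\bar h:=\sup_{i\in T}h_i$ is negative at some point and bounded above on $\{x:\dist(x,A)\leq\varepsilon_0\}$ for some $\varepsilon_0>0$.
\end{definition}

In this case $\bar h$ is continuous near $A$, the set $A$ is a convex body, and $\bar h<0$ on $\inte A$. In $\R^n$, every finite system of real-valued convex constraints with a strictly feasible point and a bounded solution set is a Slater system. The two requirements on $\bar h$ rule out descriptions that make duality automatic: the constraint $\delta_A-1$ never leaves a gap, and the exact penalty $\dist(\cdot,A)$ leaves none for Lipschitz objectives.

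\begin{definition}
The pair $(\varphi,\sigma)$ is \emph{affinely stable} if there is zero duality gap for the objective $\varphi\circ S+x^*$ under the constraints $\sigma$, for every affine automorphism $S$ of $X$ and every $x^*\in X^*$.
\end{definition}

Any duality theorem of the type described in the introduction produces affinely stable pairs. The property depends on the description of $A$. For instance, on $A=[-1,1]$ the objective $-x^2$ has an infinite gap with the constraint $|x|-1$, but it forms an affinely stable pair with the constraint $x^2-1$. Accordingly, we look for necessary conditions valid for all the Slater systems for $A$, and then for one system for which they are sufficient. From now on, only the continuity of $\varphi$ is used.

\section{Necessary conditions for $(P)-(D_L)$}
\label{sec:Nec}

In this section $A$ is a convex body with $0\in\inte A$ and gauge $\gamma$. We begin by eliminating the multipliers.

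\begin{lemma}\label{lem:two}
Let $\sigma$ be a Slater system for $A$ and let $(\varphi,\sigma)$ be affinely stable. There are $C\geq1$ and $\eta\in\,]0,1]$ with the following property. If $S:X\to X$ is an affine map with finite-dimensional range, $a$ is an affine function, $\psi=\varphi\circ S+a$ and $v=\inf_A\psi$, then
\begin{equation}\label{eq:two}
\frac{v-\psi(z)}{\gamma(z)-1}\leq C\,\frac{\psi(x)-v}{1-\gamma(x)}\qquad\text{whenever }\gamma(x)<1<\gamma(z)\leq1+\eta.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\eta\in\,]0,1]$ and $M>0$ with $\bar h\leq M$ on $(1+\eta)A$, and put $m=-\bar h(0)>0$. For $x,z$ as in \eqref{eq:two}, convexity along rays from the origin gives
\[
\bar h(x)\leq-m(1-\gamma(x)),\qquad\bar h(z)\leq\frac M\eta(\gamma(z)-1).
\]
Suppose first that $\psi$ is any real-valued objective with finite value $v$ and zero duality gap. Given $\varepsilon>0$, take $\lambda$ with $\psi+\lambda h\geq v-\varepsilon$, and let $|\lambda|=\sum_i\lambda_i$. Then
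\[
|\lambda|\,m(1-\gamma(x))\leq\psi(x)-v+\varepsilon,\qquad v-\varepsilon-\psi(z)\leq|\lambda|\frac M\eta(\gamma(z)-1).
\]
Eliminating $|\lambda|$ and letting $\varepsilon\to0$ gives \eqref{eq:two} with $C=\max\{1,M/(\eta m)\}$.

Now let $S$ be as in the statement. Its linear part has finite rank, so $S_\varepsilon x:=Sx+\varepsilon x$ is an affine automorphism for all small $\varepsilon>0$. The set $S((1+\eta)A)$ is relatively compact and $\varphi$ is continuous. Hence $\varphi\circ S$ is bounded on $(1+\eta)A$, and $\varphi\circ S_\varepsilon\to\varphi\circ S$ uniformly on that set. Inequality \eqref{eq:two} holds for $\varphi\circ S_\varepsilon+a$ when $\varepsilon$ is small, and it passes to the limit.
\end{proof}

Let $\mathcal F_\varphi$ be the family of all sums of a line restriction of $\varphi$ and an affine function on $\R$. It is invariant under affine reparametrizations of $\R$. We also fix an affine function $\ell$ on $X$ with $\inf_A\ell=-1$ and $\sup_A\ell=1$.

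\begin{proposition}\label{prop:lines}
Let $\sigma$ be a Slater system for $A$ and let $(\varphi,\sigma)$ be affinely stable. Then:
\begin{itemize}
\item[i)] every local minimizer of every $F\in\mathcal F_\varphi$ is a global minimizer;
\item[ii)] if $\varphi$ is concave, then $-\varphi$ is doubling.
\end{itemize}
\end{proposition}

\begin{proof}
Put $b=\ell(0)\in\,]-1,1[$ and $\tau=\eta(1-|b|)/2$. We claim that, for $F\in\mathcal F_\varphi$ and $v=\min_{[-1,1]}F$,
\begin{equation}\label{eq:oneD}
v-F(t)\leq2C\,(F(0)-v)\qquad\text{for }|t|\leq1+\tau.
\end{equation}
For $r>0$, the image of $\{\gamma<r\}$ under $\ell$ is the interval
\[
\big]-1-(r-1)(1+b),\ 1+(r-1)(1-b)\big[.
\]
So there are $x,z$ with $\ell(x)=0$, $\gamma(x)<1/2$, $\ell(z)=t$ and $\gamma(z)<1+\eta$. If $z\in A$, the left-hand side of \eqref{eq:oneD} is nonpositive. Otherwise \eqref{eq:oneD} follows from Lemma \ref{lem:two} applied to $\psi=F\circ\ell$.

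$i)$ Suppose that $s$ minimizes $F$ on $[s-r,s+r]$. After a reparametrization, \eqref{eq:oneD} shows that $s$ minimizes $F$ on the concentric interval of radius $(1+\tau)r$. By iteration, $s$ is a global minimizer.

$ii)$ Let $F$ be $t\mapsto\varphi(x+ty)$ minus the affine function which agrees with it at $\pm1$. By concavity $v=0$. Adding \eqref{eq:oneD} for $t=\pm(1+\tau)$, we obtain
\[
\Delta(-\varphi)(x,(1+\tau)y)\leq(4C+2)F(0)=(2C+1)\,\Delta(-\varphi)(x,y).
\]
It remains to iterate this inequality $j$ times, where $(1+\tau)^j\geq2$.
\end{proof}

Property $i)$ concerns each line separately, but it has a strong global consequence. Step 2 below adapts the classical argument showing that doubly ruled surfaces are quadrics.

\begin{theorem}\label{thm:shape}
Let $\varphi:X\to\R$ be continuous, and suppose that every local minimizer of every $F\in\mathcal F_\varphi$ is global. If $\varphi$ is neither convex nor concave, then it is quadratic, and there are $p,e_1,e_2\in X$ such that $\varphi(p+se_1+te_2)-st$ is an affine function of $(s,t)$.
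\end{theorem}

\begin{proof}
\emph{Step 1: every line restriction $F$ is convex or strictly concave.} Let $E$ be the set of points at which some affine minorant of $F$ agrees with $F$. The slope of such a minorant at $e\in E$ lies between $F(e)-F(e-1)$ and $F(e+1)-F(e)$. Hence $E$ is closed, and at each of its points there is a largest such slope.

Suppose that $F$ is not strictly concave. Then, on some compact interval, the difference between $F$ and its chord attains its minimum at an interior point. By hypothesis, this point belongs to $E$. If $E\neq\R$, then, after a reflection if necessary, there are $e\in E$ and $b>e$ with $]e,b]\cap E=\emptyset$. Subtracting the minorant of largest slope at $e$, we may assume that $F\geq0=F(e)$. Then $F(b)>0$, because $b\notin E$.

For small $\varepsilon>0$, the function $F(t)-\varepsilon(t-e)$ vanishes at $e$ and is positive on $[e-1,e[$ and at $b$. Its minimum on $[e-1,b]$ is thus attained at a point of $[e,b[$. This point is a global minimizer, so it lies in $E$ and must be $e$. This contradicts the maximality of the slope. Therefore $E=\R$, and $F$ is convex.

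We call a line \emph{flat} if $\varphi$ is affine on it, \emph{positive} if $\varphi$ is convex but not affine on it, and \emph{negative} if $\varphi$ is strictly concave on it. By Step 1, a line is positive (negative) exactly when some second difference along it is positive (negative). So these two properties persist under small perturbations of the line.

\medskip
\emph{Step 2: on a plane containing a positive and a negative line, $\varphi$ equals $st$ plus an affine function, in suitable affine coordinates $(s,t)$.} After a perturbation the two lines cross, and we take them as the horizontal and the vertical axis, respectively. Let $U$ be an open disc around the origin such that all horizontal lines meeting $U$ are positive and all vertical lines meeting $U$ are negative. Rotate a line about a point of $U$. By connectedness, that point lies on a flat line of positive slope and on a flat line of negative slope.

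We claim that the flat lines of positive slope meeting $U$ are all parallel. Suppose that two of them, $L_1$ and $L_2$, cross at a point $w$. Then $\varphi$ agrees on $L_1\cup L_2$ with an affine function $a$. Let $V$ be the set of points $x\in U\setminus\{w\}$ such that the line through $x$ and $w$ has finite positive slope. It is open, and it is nonempty because $L_1$ meets $U$. A flat line of negative slope through $x\in V$ misses $w$, so it meets $L_1\cup L_2$ at two distinct points. Hence $\varphi(x)=a(x)$. Thus $\varphi$ is affine on $V$, which contradicts its strict concavity on the vertical lines meeting $U$. The claim follows, and the same argument applies to negative slopes.

Take new coordinates $(s,t)$, with the same origin and with axes parallel to these two families. Every line meeting $U$ and parallel to an axis is flat. Hence, near the origin, $\varphi$ is a multiple of $st$ plus an affine function. The multiple is nonzero, because a negative line passes through the origin. Rescaling $s$ and subtracting the affine part, we have $\varphi=st$ near the origin. By flatness, $\varphi=st$ on a whole strip $\{|s|<\delta\}$.

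Every line which is not parallel to an axis crosses this strip. It is therefore positive or negative according to the sign of its slope in the new coordinates. A line parallel to an axis is a limit of lines of both kinds, so it is flat. Using the lines $t=\text{const}$, we conclude that $\varphi=st$ on the whole plane.

\medskip
\emph{Step 3: conclusion.} Since $\varphi$ is neither convex nor concave, there are a positive line $L_+$ and a negative line $L_-$. We claim that some positive line meets some negative line. Suppose not, and take $x\in L_+$. The lines joining $x$ to two distinct points of $L_-$ meet both $L_+$ and $L_-$, so they are flat. By Step 2, the plane through $x$ and $L_-$ contains no positive line, so $\varphi$ is concave on it. On the two flat lines $\varphi$ agrees with an affine function $a$, and their convex hull is the plane. Hence $\varphi-a$ is concave and nonnegative on the plane, and thus constant. This is impossible on $L_-$, and the claim is proved.

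Let $x_0$ lie on a positive line and on a negative line, with directions $y_+$ and $y_-$. Step 2 provides $p,e_1,e_2$. Let $Y$ be any finite-dimensional subspace containing $x_0,y_+,y_-$. There is an open cube $W\subseteq Y$ around $x_0$ such that $x+\R y_+$ is positive and $x+\R y_-$ is negative for all $x\in W$. A non-flat line through $x\in W$ spans, with one of these two, a plane as in Step 2. So $\varphi$ is a polynomial of degree at most two on every line meeting $W$. By Lagrange interpolation in each coordinate, $\varphi$ agrees on $W$ with a polynomial, whose degree is then at most two. The lines through $x_0$ extend this identity to $Y$. As $Y$ is arbitrary, $\varphi$ is quadratic.
\end{proof}

If dual attainment and singular maps are included, this conclusion needs no uniformity in the constraints, and no finiteness outside $A$.

\begin{corollary}\label{cor:any}
Let $\sigma$ be any convex system whose solution set $A$ is a convex body, and suppose that some point satisfies all the constraints strictly. If strong duality holds for $\varphi\circ S+x^*$ for every affine map $S:X\to X$ and every $x^*\in X^*$, then $\varphi$ is convex, concave or quadratic.
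\end{corollary}

\begin{proof}
Let $F\in\mathcal F_\varphi$ have a local minimizer. We may assume that $F(0)=\min_{[-1,1]}F$. By strong duality, $F\circ\ell+\lambda h\geq F(0)$ on $X$ for some $\lambda\in\RT$. Every $h_i$ is negative on $\inte A$, and $\ell$ vanishes at some point of $\inte A$. This forces $\lambda=0$. So $F\geq F(0)$ on $\R$, and Theorem \ref{thm:shape} applies.
\end{proof}

An indefinite quadratic objective also restricts the feasible set.

\begin{proposition}\label{prop:RH}
Let $\sigma$ be a Slater system for $A$ and let $(\varphi,\sigma)$ be affinely stable. If $\varphi$ is neither convex nor concave, then $\Phi:=\gamma^2$ satisfies \textup{(RH)}.
\end{proposition}

\begin{proof}
\emph{Step 1: chords.} Let $p_0\neq p_1$ be points of $\bd A$, and put $w(t)=p_0+t(p_1-p_0)$. We claim that
\begin{equation}\label{eq:chord}
1-\gamma(w(s))\leq\frac C\eta\cdot\frac{\Phi(w(t))-1}{t(t-1)}\qquad\text{for }0<s<1<t.
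\end{equation}
The right-hand side is nonnegative, so we may assume that $w(s)\in\inte A$. Let $p_j^*$ be a supporting functional at $p_j$, and put $\ell_j=1-p_j^*$ and $\psi=\ell_0\ell_1$. Then $\inf_A\psi=0$, and $\psi(w(r))=b\,r(1-r)$ with $b>0$. By Proposition \ref{prop:lines} and Theorem \ref{thm:shape}, the function $\psi$ has the form required in Lemma \ref{lem:two}, with $Sx=p+\ell_0(x)e_1+\ell_1(x)e_2$.

The function $\gamma(w(t))$ increases strictly to $+\infty$ for $t\geq1$. Define $t_0>1$ by $\gamma(w(t_0))=1+\eta$. For $1<t\leq t_0$, inequality \eqref{eq:two} gives
\begin{equation}\label{eq:chord0}
1-\gamma(w(s))\leq C\,\frac{\gamma(w(t))-1}{t(t-1)},
\end{equation}
which implies \eqref{eq:chord}. For $t>t_0$, convexity gives $\gamma(w(t))-1\geq\eta\frac{t-1}{t_0-1}\geq\eta\frac t{t_0}$. Hence
\[
\Phi(w(t))-1\geq(\gamma(w(t))-1)^2\geq\eta^2\frac{t(t-1)}{t_0(t_0-1)},
\]
and \eqref{eq:chord} follows from \eqref{eq:chord0} at $t_0$.

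\medskip
\emph{Step 2: tangent directions.} Fix $x\in\bd A$ and a supporting functional $x^*$ at $x$. For $y\in\ker x^*$ we claim that
\begin{equation}\label{eq:tangent}
c_0N(y)\leq\Phi(x+y)-1,\quad\text{where}\quad N(y):=\limsup_{r\to0}\frac{\Phi(x+ry)-1}{r^2},\quad c_0:=\frac{\eta}{16C}.
\end{equation}
The upper limit is two-sided. Assume that $y\neq0$. Put $\rho(r)=\gamma(x+ry)\geq1$ and $d(r)=\rho(r)+\rho(-r)-2$. For small $r>0$, we apply \eqref{eq:chord} with
\[
p_0=\frac{x-ry}{\rho(-r)},\qquad p_1=\frac{x+ry}{\rho(r)},\qquad s=\frac{\rho(r)}{\rho(r)+\rho(-r)},\qquad t=\frac1{2r}.
\]
Here $w(s)=2x/(2+d(r))$, so we obtain
\begin{equation}\label{eq:d}
\frac{d(r)}{2+d(r)}\leq\frac C\eta\cdot\frac{4r^2}{1-2r}\,\big(\Phi(w(t))-1\big).
\end{equation}
Since $|\rho(r)-\rho(-r)|\leq d(r)$, we have $w(t)=x+y+O(d(r)/r)+o(1)$ as $r\to0$. Now $d(r)=O(r)$, so $w(t)$ is bounded, and \eqref{eq:d} improves this to $d(r)=O(r^2)$. Thus $w(t)\to x+y$, and
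\[
\limsup_{r\to0}\frac{d(r)}{r^2}\leq\frac{8C}\eta\big(\Phi(x+y)-1\big).
\]
As $\Phi(x\pm ry)-1\leq d(r)(2+d(r))$, inequality \eqref{eq:tangent} follows.

\medskip
\emph{Step 3: arbitrary directions.} Write $u\in X$ as $u=\alpha x+y$ with $y\in\ker x^*$, and put $D(u)=\Phi(x+u)-1-2\alpha$. For small $r$, homogeneity gives
\[
D(ru)=r^2\alpha^2+(1+r\alpha)^2\Big(\Phi\big(x+\tfrac{r}{1+r\alpha}\,y\big)-1\Big),
\]
so $\limsup_{r\to0}D(ru)/r^2=\alpha^2+N(y)$.

Since $N(\beta y)=\beta^2N(y)$ for all real $\beta$, inequality \eqref{eq:tangent} yields $\Phi(\beta x+y)\geq\beta^2+c_0N(y)$ for $\beta>0$, and by continuity for $\beta=0$. For $\beta<0$, \eqref{eq:kappa} gives the same bound multiplied by $\kappa^2$. Take $\beta=1+\alpha$, and note that $-1-2\alpha>0$ when $\beta<0$. In both cases $D(u)\geq\kappa^2(\alpha^2+c_0N(y))$. With $c_1=\kappa^2c_0$, we have proved that
\begin{equation}\label{eq:Bregman}
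0\leq c_1\limsup_{r\to0}\frac{D(ru)}{r^2}\leq D(u)\qquad\text{for all }u\in X.
\end{equation}
By homogeneity, for every $x\neq0$ there is $\xi\in X^*$ such that \eqref{eq:Bregman} holds for $D(u)=\Phi(x+u)-\Phi(x)-\ci u,\xi\cd$. For $x=0$ it holds with $\xi=0$, by \eqref{eq:kappa}.

\medskip
\emph{Step 4: conclusion.} Let $F$ be a line restriction of $\Phi$. By \eqref{eq:Bregman}, for every $s\in\R$ there is $m\in\R$ such that, for all $t\neq s$,
\begin{equation}\label{eq:F}
c_1\limsup_{r\to0}\frac{F(s+r)-F(s)-mr}{r^2}\leq\frac{F(t)-F(s)-m(t-s)}{(t-s)^2}.
\end{equation}
Adding the cases $t=s\pm1$, we get $\limsup_{r\to0}\Delta F(s,r)/r^2\leq\Delta F(s,1)/c_1$, which is locally bounded in $s$. On a compact interval and for $M$ large, the function $F(t)-Mt^2$ therefore has a negative upper symmetric second derivative everywhere. It is then concave, since its difference with a chord cannot have an interior minimum. As $F$ is convex, $F'$ exists and is locally Lipschitz.

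Finally, let $I$ be a compact interval, let $s\in I$ be a point where $F''(s)$ exists, and let $t$ be an endpoint of $I$ farthest from $s$. Then \eqref{eq:F}, where $m=F'(s)$, gives
\[
\frac{c_1}2F''(s)\leq\frac1{|t-s|}\int_IF''\leq\frac2{|I|}\int_IF''.
\]
This is (RH) with $K=4/c_1$.
\end{proof}

\section{Strong duality results for $(P)-(D_L)$}
\label{sec:SD}

We now show that the conditions found above are the only obstructions. In both nonconvex cases we use one constraint, which is steeper outside $A$ than inside.

\subsection{Concave objectives}

\begin{theorem}\label{thm:concave}
Let $A$ be a convex body with $0\in\inte A$, let $\kappa$ satisfy \eqref{eq:kappa}, and let $K\geq2$. Put
\[
r=\log_2K,\qquad L=K(2K\kappa^{-r}+1),\qquad h=\max\{\gamma-1,\ L(\gamma^r-1)\}.
\]
Then $\{h\leq0\}$ is a Slater system for $A$. For every continuous convex function $g$ which is doubling with constant $K$, strong duality holds for the objective $-g$, and $\lambda=\sup_Ag-g(0)$ is an optimal multiplier.
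\end{theorem}

\begin{proof}
The function $h$ is convex and bounded on bounded sets, $h(0)<0$ and $\{h\leq0\}=A$. The function $\Delta g(0,\cdot)$ is bounded near the origin, hence on $A$ by the doubling property. Since $g$ has an affine minorant, $\sup_Ag$ is finite. We may assume that it is $0$, so that $\lambda=-g(0)\geq0$, and we have to prove that $g\leq\lambda h$.

Fix $p\in\bd A$ and put $F(t)=g(tp)$. Then $F\leq0$ on $[-\kappa,1]$ and $F(0)=-\lambda$. For $0\leq t\leq1$, convexity gives $F(t)\leq\lambda(t-1)\leq\lambda h(tp)$.

Let $t\geq1$. From $\Delta F(0,\kappa)\leq2\lambda$ and the doubling property we get $\Delta F(0,t)\leq2\lambda K(t/\kappa)^r$. Convexity at the points $-t,0,1$ gives $F(-t)\geq-(1+t)\lambda$. Hence
\[
F(t)=\Delta F(0,t)+2F(0)-F(-t)\leq\lambda\big(2K(t/\kappa)^r+t-1\big)\leq\lambda\frac LK\,t^r.
\]
If $t\geq2$, then $t^r\leq K(t^r-1)$, so $F(t)\leq\lambda L(t^r-1)$. If $1\leq t\leq2$, then
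\[
F(t)\leq(t-1)F(2)\leq\lambda L(t-1)\leq\lambda L(t^r-1).
\]
Thus $g\leq\lambda h$ on every ray from the origin.
\end{proof}

By Lemma \ref{lem:RH} and Example \ref{ex:RH}, one constraint serves for the maximization over $A\subseteq\R^n$ of all the convex polynomials up to a given degree.

\subsection{Quadratic objectives}

The next theorem does not require a bounded feasible set. For $K=1$ it is the S-lemma with a convex quadratic constraint. The reduction to lines used in its proof is known in the quadratic case; see \cite[Th.~4.1]{HHNTT2026} and \cite{TT2013}.

\begin{theorem}\label{thm:S}
Let $G:X\to\R$ be a convex function which is negative at some point and satisfies \textup{(RH)} with constant $K$. For every quadratic function $q$, the following statements are equivalent:
\begin{itemize}
\item[i)] $q(x)\geq0$ whenever $G(x)\leq0$;
\item[ii)] there is $\lambda\geq0$ such that $q+\lambda\max\{G,K^2G\}\geq0$ on $X$.
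\end{itemize}
In particular, for a convex polynomial $G$ of degree at most $2k$ on $\R^n$ one can take $K^2=k^4$, independently of $n$.
\end{theorem}

\begin{proof}
Only $i)\Rightarrow ii)$ needs a proof. Put $\lambda=\inf\{q(x)/(-G(x)):G(x)<0\}\geq0$. The inequality in $ii)$ holds wherever $G\leq0$. It remains to show that
\begin{equation}\label{eq:ratio}
\frac{-q(z)}{K^2G(z)}\leq\frac{q(x)}{-G(x)}\qquad\text{whenever }G(x)<0<G(z).
\end{equation}
Let $F$ and $Q$ be the restrictions of $G$ and $q$ to the line through $x$ and $z$. We parametrize it so that $x$ and $z$ correspond to $s<1<t$, and so that $\{F\leq0\}$ is $[0,1]$ or $]-\infty,1]$. Since $Q(s)\geq0$, inequality \eqref{eq:ratio} follows if we find $\theta>0$ with
\begin{equation}\label{eq:theta}
-Q(t)\leq\theta\,Q(s),\qquad K^2F(t)\geq-\theta F(s).
\end{equation}

In the first case $0<s<1$ and $F(0)=F(1)=0$. Lemma \ref{lem:RH} gives
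\[
\frac{-F(s)}{s(1-s)}=F[0,s,1]\leq K^2F[0,1,t]=\frac{K^2F(t)}{t(t-1)}.
\]
The identity $Q[0,s,1]=Q[0,1,t]$ can be written as
\[
\frac{Q(s)}{s(1-s)}+\frac{Q(t)}{t(t-1)}=Q(0)\Big(\frac1s-\frac1t\Big)+Q(1)\Big(\frac1{1-s}+\frac1{t-1}\Big),
\]
and its right-hand side is nonnegative. So \eqref{eq:theta} holds with $\theta=\frac{t(t-1)}{s(1-s)}$.

In the second case $F'\geq0$. For every $b$, the mean of $F''$ on $[b-R,b]$ is at most $F'(b)/R$, which tends to $0$ as $R\to\infty$. By (RH), $F$ is affine. The polynomial $Q$ is nonnegative on a half-line, hence convex, and $Q(1)\geq0$. So \eqref{eq:theta} holds with $\theta=\frac{t-1}{1-s}$.
\end{proof}

\subsection{The characterization}

We can now state the main result of the paper.

\begin{theorem}\label{thm:main}
Let $X$ be a normed space, $\varphi:X\to\R$ a continuous function, and $A$ a convex body with $0\in\inte A$ and gauge $\gamma$. The following statements are equivalent:
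\begin{itemize}
\item[i)] There is a Slater system $\sigma$ for $A$, of any cardinality, such that $(\varphi,\sigma)$ is affinely stable.
\item[ii)] There is a Slater system for $A$, consisting of one real-valued constraint, under which strong duality holds for $\varphi\circ S+x^*$ for every affine map $S:X\to X$ and every $x^*\in X^*$.
\item[iii)] At least one of the following holds:
\begin{itemize}
\item[(a)] $\varphi$ is convex;
\item[(b)] $-\varphi$ is convex and doubling;
\item[(c)] $\varphi$ is quadratic and $\gamma^2$ satisfies \textup{(RH)}.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
$ii)\Rightarrow i)$ is immediate.

$i)\Rightarrow iii)$ If $\varphi$ is convex, we have (a). If it is concave, Proposition \ref{prop:lines} $ii)$ gives (b). Otherwise $\varphi$ is quadratic, by Proposition \ref{prop:lines} $i)$ and Theorem \ref{thm:shape}, and Proposition \ref{prop:RH} gives (c).

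$iii)\Rightarrow ii)$ Each of the three conditions on $\varphi$ passes to $\psi=\varphi\circ S+x^*$, with the same doubling constant in case (b). Strong duality is trivial if $\inf_A\psi=-\infty$, so assume that this value is finite. In case (a), take the constraint $\gamma-1$ and apply Slater's theorem for convex problems. In case (b), apply Theorem \ref{thm:concave}. In case (c), take the constraint $\max\{G,K^2G\}$ with $G=\gamma^2-1$, and apply Theorem \ref{thm:S} to $q=\psi-\inf_A\psi$.
\end{proof}

\begin{example}
On $\R^n$, none of the DC functions $x_1^4-x_1^2$, $x_1^3$, $-|x_1|$ and $-e^{x_1}$ forms an affinely stable pair with any Slater system. The function $-x_1^4$ does so with a suitable description of any convex body. For $n\geq2$, the function $x_1x_2$ does so exactly on the bodies for which $\gamma^2$ satisfies (RH).\qed
\end{example}

We say that a convex body \emph{admits an S-lemma} if some Slater system for it gives strong duality for every quadratic objective. If $\dim X\geq2$, then Theorem \ref{thm:main}, applied to a product of two independent functionals, and Theorem \ref{thm:S} show that this is equivalent to (RH) for $\gamma^2$. A convex body in $\R^n$ with $C^\infty$ boundary is of \emph{finite type} if no line has contact of infinite order with its boundary, a notion familiar from harmonic analysis \cite{BNW1988}.

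\begin{corollary}\label{cor:bodies}
Let $\dim X\geq2$.
\begin{itemize}
\item[i)] A convex body whose boundary contains a nontrivial segment, such as a polytope, does not admit an S-lemma.
\item[ii)] The unit ball of $X=L^p(\mu)$ admits an S-lemma if and only if $2\leq p<\infty$.
\item[iii)] A convex body in $X=\R^n$ with $C^\infty$ boundary admits an S-lemma if and only if it is of finite type. In particular, every convex body with real-analytic boundary admits one.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that $\Phi=\gamma^2$ satisfies (RH). By Lemma \ref{lem:RH} it is doubling, say with constant $K$. A line restriction $F$ of $\Phi$ is coercive, so $\Delta F(0,R)>0$ for some $R>0$. Moreover $\Delta F(0,2^{-j}R)\geq K^{-j}\Delta F(0,R)$ for all $j\geq0$. Hence $F-F(0)$ cannot vanish to infinite order at $0$. This proves $i)$ and the necessity in $iii)$.

$ii)$ For $2\leq p<\infty$, apply Theorem \ref{thm:S} to $G=\|\cdot\|_p^p-1$, using Example \ref{ex:RH}. For the other exponents, take unit vectors $x,y$ with disjoint supports. Then $\Phi(x+ty)$ equals $(1+|t|^p)^{2/p}$ if $1\leq p<2$, and $\max\{1,t^2\}$ if $p=\infty$. Neither function has a locally Lipschitz derivative.

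$iii)$ Let $A$ be of finite type. The function $\Phi$ is $C^\infty$ outside the origin, with a bounded Hessian, so its gradient is Lipschitz on $\R^n$. For Euclidean unit vectors $x,y$, put $\omega(t)=\frac{d^2}{dt^2}\Phi(x+ty)$. Normalizing an endpoint of largest norm, we see that every segment is a dilate of some $[x,x+ry]$ with $0<r\leq2$. By homogeneity, it suffices to bound the supremum of $\omega$ on $[0,r]$ by a fixed multiple of its mean.

The function $\omega$ does not vanish to infinite order at $0$. Indeed, if $\ci y,\nabla\gamma(x)\cd\neq0$, then $\omega(0)\geq2\ci y,\nabla\gamma(x)\cd^2>0$. If $\ci y,\nabla\gamma(x)\cd=0$, this is the finite type assumption at $x/\gamma(x)$. By compactness, there are $k$ and $b>0$, independent of $x$ and $y$, such that $\sum_{j\leq k}|\omega^{(j)}(0)|\geq b$.

Let $P$ be the Taylor polynomial of $\omega$ of degree $k$ at $0$, and let $r\leq1/2$. All norms on the polynomials of degree at most $k$ are equivalent. So the maximum and the mean of $|P|$ on $[0,r]$ are both comparable to
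\[
\sum_{j\leq k}|\omega^{(j)}(0)|\,r^j\geq b\,r^k,
\]
while $|\omega-P|=O(r^{k+1})$ on $[0,r]$, uniformly in $x$ and $y$. This gives the required bound for all $r$ up to some fixed $r_0>0$. It also gives a uniform positive lower bound for $\int_0^{r_0}\omega$. Since $\omega$ is nonnegative and uniformly bounded, the case $r_0\leq r\leq2$ follows.
\end{proof}

\begin{remark}
In case (b), the constraint in Theorem \ref{thm:main} $ii)$ must be nonsmooth unless $\varphi$ is quadratic. To see this in $\R^n$, suppose that $h$ is differentiable, and choose $p_\pm\in A$ with $\ell(p_\pm)=\pm1$. Then $\nabla h(p_\pm)=\pm\mu_\pm\nabla\ell$ with $\mu_\pm>0$. Let $F$ be a line restriction of $\varphi$, and let $m$ be the slope of its chord through $a\neq b$. Subtract this chord from $F$ and compose with $\frac12((1-\ell)a+(1+\ell)b)$. The resulting concave objective majorizes some $-\lambda h$, with equality at $p_\pm$. So $F$ is differentiable at $a$ and $b$, and comparing gradients gives $(\mu_++\mu_-)m=\mu_+F'(a)+\mu_-F'(b)$. Exchanging $a$ and $b$ and adding, we get $2m=F'(a)+F'(b)$ for all $a\neq b$, which forces $F$ to be quadratic.
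\end{remark}

\section{Conclusions}
\label{sec:Con}

We have classified the continuous objectives and the bounded feasible sets for which a Slater system can give Lagrange duality independently of the position of the objective. The classification applies both to the standard dual and to the dual of \cite{FV2025}. It shows that a regularity condition for general DC objectives has to involve the position of the objective relative to the constraints. It also shows that duality holds well beyond convex problems and ellipsoids, provided that the constraint may change slope across the boundary of the feasible set. These are existence results for multipliers. The Lagrangians need not be convex, and we make no claim about the cost of minimizing them.

Objectives taking the value $+\infty$ and unbounded feasible sets are outside the scope of Theorem \ref{thm:main}, and are natural subjects for further work. It would also be interesting to know which objectives appear when affine automorphisms are replaced by Euclidean similarities, and to find the best possible factor in place of $k^4$ in Theorem \ref{thm:S}.

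\end{document}
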